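\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,titlesec}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\large\bfseries}{\thesubsection}{1em}{}
\def\sumip{\sum_{i=1}^p}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\hatt{\widehat}
\def\A{{\mathcal A}}

\begin{document}

\begin{center}
{\large\bf Minimax Smoothing of Poisson Counts Towards a Submodel}\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We estimate $p$ Poisson means under normalised squared error loss, with or without a penalty for misjudging their sum. For every log-linear model with $d$ parameters, and more generally every submodel of pseudo-dimension $d$, we obtain an estimator that dominates the raw counts on the whole parameter space and is nearly optimal on the submodel. There its risk is within a constant times $d\log^2(ep/d)$ of an explicit floor, caused by empty cells, below which no minimax estimator can go. Nothing is assumed about the design or the sizes of the means. Without the penalty, the order of this remainder is the best possible over such submodels, and the same estimator nearly matches the best linear shrinkage towards the submodel at every parameter value. We also show that a minimax estimator can gain a fixed amount along a whole log-linear model with an intercept if and only if there are at least three residual degrees of freedom.
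\end{abstract}

\section{Introduction}

Suppose $Y_1,\ldots,Y_p$, with $p\ge2$, are independent Poisson counts whose means form an unknown vector $\theta$ in $\Theta=(0,\infty)^p$. Write $Z=\sumip Y_i$ and $\gamma=\sumip\theta_i$. Stoltenberg and Hjort (2019) introduced the loss function
\begin{equation}\label{loss}
L_c(\theta,\delta)=\sumip\frac{(\delta_i-\theta_i)^2}{\theta_i}
+\frac{c}{\gamma}\Bigl(\sumip\delta_i-\gamma\Bigr)^2,\qquad c\ge0,
\end{equation}
which for $c=0$ is that of Clevenson and Zidek (1975). Let $R_c(\delta,\theta)$ be the risk. The raw estimator $Y$ is minimax, with constant risk $p+c$, but inadmissible. Indeed, for $\delta^c=[1-(p-1)/\{p-1+(1+c)Z\}]Y$, the risk formula of Stoltenberg and Hjort (2019, Section 3.2) and Jensen's inequality give
\begin{equation}\label{cz}
R_c(\delta^c,\theta)\le p+c-\frac{(p-1)^2}{p-1+(1+c)\gamma}.
\end{equation}

This estimator shrinks towards the origin, and its advantage fades as the means grow. One would rather shrink towards a common mean, a regression, or a log-linear model for a table. With normal data and a linear submodel this can be done safely: the James--Stein rule applied to the residuals is minimax, and its risk on the submodel is essentially the dimension of the submodel (Efron and Morris, 1973). We ask for the Poisson counterpart of this fact.

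Earlier work has supplied parts of it. Exact dominance is known for shrinkage towards a prescribed point or an order statistic; see Ghosh, Hwang and Tsui (1983) and Chang and Shinozaki (2019). Albert (1981) smoothed towards the mean and Hudson (1985) towards log-linear models, under unweighted squared error, the latter on the basis of an approximation to the risk. Hara and Takemura (2007) improve on maximum likelihood when a decomposable model is assumed to hold. Empirical Bayes rules tuned by unbiased risk estimates have oracle properties (Xie, Kou and Brown, 2016; Jana et al., 2023; Brick et al., 2026), but these do not imply dominance. Closest in method are Li and Komaki (2022), who use superharmonic priors to shrink towards linear subspaces on the square-root scale, and so dominate the Jeffreys procedure under Kullback--Leibler loss. For the loss (\ref{loss}), Stoltenberg and Hjort (2019, Sections 5 and 6) proposed several estimators that smooth towards the mean or a regression. These do not achieve uniform dominance, the obstacle being what they call the tyranny of the boundary, and their Remark D singles out exact risk results for log-linear submodels as difficult.

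We show that the boundary has a definite price, and that once it is paid the normal picture is restored. No minimax estimator has risk below a certain function $F_c(\theta)$, with
\[
F_0(\theta)=\sumip\theta_i\exp(-\theta_i).
\]
Given any submodel $M$ of dimension $d$, in a sense that covers all generalised linear models, we find an estimator $\hatt\theta$ with
\begin{align}
R_c(\hatt\theta,\theta)&<p+c&&\text{for all }\theta\in\Theta,\label{main1}\\
R_c(\hatt\theta,\theta)&\le F_c(\theta)+C_c\,d\log^2(ep/d)&&\text{for all }\theta\in M,\label{main2}
\end{align}
where $C_c$ depends on $c$ alone. Thus, when $d/p\to0$, a single estimator is within $o(p)$ of every minimax competitor at every point of the submodel. For $c=0$ it also adapts to departures from $M$. The rules
\begin{equation}\label{linear}
\delta^{b,\mu}_i=\{(1-b)Y_i+b\mu_i\}\,I\{Y_i\ge1\},\qquad 0\le b\le1,\quad\mu\in M,
\end{equation}
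are the Bayes rules for independent Gamma priors with a common rate, and their limits, set to zero in empty cells. We obtain
\begin{equation}\label{main3}
R_0(\hatt\theta,\theta)\le\inf_{b,\mu}R_0(\delta^{b,\mu},\theta)+C(pd)^{1/2}\log(ep/d)
\qquad\text{for all }\theta\in\Theta.
\end{equation}

The proof mixes two estimators. A bold one is nearly optimal on $M$ but may exceed the minimax risk slightly, by an amount that decays with the distance to $M$. A cautious one gains a fixed fraction of $p$ all along $M$, and its gain decays no faster. A small weight on the second pays for the excess of the first.

Section \ref{sec:floor} defines the submodels and derives the floor. The cautious estimator is built in Section \ref{sec:dom}. Section \ref{sec:c} carries improvements over from $L_0$ to $L_c$, and establishes the threshold of three residual degrees of freedom. Section \ref{sec:fit} prepares the bold estimator, and Section \ref{sec:main} proves (\ref{main1}), (\ref{main2}) and (\ref{main3}), with a matching lower bound for the remainder in (\ref{main2}) when $c=0$. Some remarks follow in Section \ref{sec:remarks}. Throughout, $C$ and $\kappa$ are positive universal constants that may change from line to line, a subscript indicates what a constant may depend on, and $e_i$ is the $i$th unit vector.

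\section{Submodels and the price of empty cells}\label{sec:floor}

\subsection{Submodels.}
A set $M\subset\mathbb R^p$ has pseudo-dimension at most $d$ if there are no $d+1$ pairs $(i_j,t_j)$ for which the vector of indicators $I\{\mu_{i_j}>t_j\}$ takes all $2^{d+1}$ values as $\mu$ runs through $M$ (Pollard, 1990). The property is preserved by strictly increasing transformations of the separate coordinates. By the lemma of Sauer (1972), any $n\ge d$ pairs then produce at most $(en/d)^d$ indicator vectors. So if $1\le d\le p$, and each axis is cut into at most $Q$ intervals closed on the right,
\begin{equation}\label{sauer}
M\text{ meets at most }(epQ/d)^d\text{ of the resulting boxes.}
\end{equation}

By a \emph{submodel of dimension $d$}, with $1\le d\le p$, we mean a nonempty $M\subset[0,\infty)^p$ of pseudo-dimension at most $d$. We take $M$ to be closed. This does not increase the dimension, as one sees by raising the $t_j$ slightly and approximating the finitely many $\mu$ involved. Risk statements for $\theta\in M$ refer to $M\cap\Theta$.

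\begin{example}\label{ex:models}
A linear space of dimension $d$ has pseudo-dimension $d$. Hence $\log\mu_i=o_i+x_i^{\rm t}\beta$, with $\beta\in\mathbb R^d$, gives a submodel of dimension $d$ for any covariates and offsets, as does any other increasing link. A union of $K$ submodels of dimension $d$ has dimension at most $C(d+\log K)$, since $2^n\le K(en/d)^d$ forces $n\le C(d+\log K)$. The target may therefore be a long list of competing models, such as all regressions on a few out of many covariates.
\end{example}

\subsection{The floor.}
Write $L_c(\theta,\delta)=|\delta-\theta|_c^2$. This defines a Euclidean norm, depending on $\theta$, and $|v|_c^2\le(1+c)|v|_0^2$ by the Cauchy--Schwarz inequality. Put $\gamma_+=\sumip\theta_iI\{Y_i\ge1\}$, $\gamma_0=\gamma-\gamma_+$, and
\[
\delta^\theta_i=\frac{(1+c)\gamma}{\gamma+c\gamma_+}\,\theta_iI\{Y_i\ge1\},\qquad
F_c(\theta)=\E_\theta\,\frac{(1+c)\gamma\gamma_0}{\gamma+c\gamma_+}.
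\]
Call an estimator \emph{zero-preserving} if $\delta_i(y)=0$ whenever $y_i=0$.

\begin{theorem}\label{th:floor}
{\rm(i)} Every estimator with bounded risk is zero-preserving, and every zero-preserving estimator satisfies
\begin{equation}\label{pyth}
R_c(\delta,\theta)=F_c(\theta)+\E_\theta|\delta-\delta^\theta|_c^2\ge F_c(\theta).
\end{equation}
{\rm(ii)} The only minimax estimator with $\sumip\delta_i=Z$ is $Y$.
\end{theorem}

\begin{proof}
(i) If $y_i=0$ and $\delta_i(y)\ne0$, then $\P_\theta(Y=y)\{\delta_i(y)-\theta_i\}^2/\theta_i\to\infty$ as $\theta_i\to0$. Next, $\theta-\delta^\theta$ is orthogonal, for the inner product of $|\cdot|_c$, to each $e_i$ with $Y_i\ge1$. Its squared norm is therefore its inner product with $\theta$, namely $(1+c)(\gamma-\sumip\delta_i^\theta)=(1+c)\gamma\gamma_0/(\gamma+c\gamma_+)$. Now (\ref{pyth}) is the theorem of Pythagoras.

(ii) Let $\pi_i=\theta_i/\gamma$ and $D_z(\pi)=\E\{\sumip(\delta_i^2-Y_i^2)/\pi_i\mid Z=z\}$. Minimaxity says that $\sum_zD_z(\pi)\gamma^z/z!\le0$. If $\delta\ne Y$, let $z$ be the smallest total at which they differ. Sending $\gamma$ to zero gives $D_z(\pi)\le0$ for all $\pi$. For $\pi$ uniform on the simplex, $\E(1/\pi_i\mid y)=(z+p-1)/y_i$. The average of $D_z(\pi)$ is thus $z+p-1$ times the mean of $\sum_{i:y_i\ge1}(\delta_i-y_i)^2/y_i$, which is positive. This is a contradiction.
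\end{proof}

The last step is the usual proof that multinomial proportions are admissible; cf.~Olkin and Sobel (1979). Part (ii) shows that no smoother which keeps the observed total, as those in Section 5 of Stoltenberg and Hjort (2019) do, can be minimax.

We shall often use the familiar identity
\begin{equation}\label{id}
\E_\theta\,h(Y)/\theta_i=\E_\theta\,h(Y+e_i)/(Y_i+1),
\end{equation}
valid for $h\ge0$ vanishing when $y_i=0$. A zero-preserving $\delta$ is determined by its \emph{shift} $a_i(y)=\delta_i(y+e_i)$, and any function $a$ is the shift of $\delta_i(y)=a_i(y-e_i)I\{y_i\ge1\}$. With the data-dependent inner product $\langle u,v\rangle=\sumip u_iv_i/(Y_i+1)$ and its norm $\|\cdot\|$, (\ref{id}) gives
\begin{equation}\label{shift}
R_0(\delta,\theta)=F_0(\theta)+\E_\theta\|a(Y)-\theta\|^2.
\end{equation}
In this form the problem has no singularity at the boundary.

\section{A dominating class of estimators}\label{sec:dom}

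\subsection{Superharmonic functions.}
For functions on $\{0,1,\ldots\}^p$ consider the birth and death operator
\[
\A f(y)=\sumip\bigl[(y_i+1)\{f(y+e_i)-f(y)\}+y_i\{f(y-e_i)-f(y)\}\bigr].
\]
Such chains were tied to Poisson admissibility by Johnstone (1984, 1986), and Li and Komaki (2022) use the version with $y_i+\frac12$ in place of $y_i+1$. The next result plays the part of the superharmonic condition of Stein (1981). Its hypothesis is linear in $f$, so targets can be combined by addition, as in George (1986).

\begin{theorem}\label{th:super}
Let $f>0$ and $\A f\le0$. The zero-preserving estimator $\delta^f_i(y)=y_i\{f(y)/f(y-e_i)\}^{1/2}$ satisfies
\[
R_0(\delta^f,\theta)\le p+\E_\theta\{\A f(Y)/f(Y)\}\le p.
\]
\end{theorem}

\begin{proof}
Put $\rho_i(y)=f(y+e_i)/f(y)$. The hypothesis gives
\begin{equation}\label{rho}
\sumip(y_i+1)\rho_i(y)\le2\sumip y_i+p,
\end{equation}
so the expectations below are finite. Expanding the loss, and using (\ref{id}) and $\E_\theta Z=\gamma$,
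\[
R_0(\delta^f,\theta)-p=\E_\theta\sumip\bigl[(Y_i+1)\{\rho_i(Y)-1\}+2Y_i\{1-\rho_i(Y-e_i)^{1/2}\}\bigr].
\]
Finally $2(1-\rho^{1/2})\le1/\rho-1$, since the numbers $\rho^{1/2},\rho^{1/2},1/\rho$ have product one and hence sum at least three.
\end{proof}

\subsection{A gain along the whole submodel.}
Define
\[
H(\theta)=\inf_{\mu\in M}\sumip(\theta_i^{1/2}-\mu_i^{1/2})^2,\qquad
g_s(\theta)=\Bigl\{1+\frac{H(\theta)}{sp}\Bigr\}^{-2}.
\]
We take for $f$ a weighted mean time spent near $M$ by a Brownian motion in $2p$ real dimensions. The correspondence between $p$ Poisson and $2p$ normal coordinates appears in Johnstone and MacGibbon (1992).

\begin{theorem}\label{th:reserve}
Let $M$ be a submodel of dimension $d$.

{\rm(i)} If $d\le p-3$, some estimator has $R_0<p$ everywhere and $R_0\le p-\kappa_p$ on $M$.

{\rm(ii)} If $p\ge32$ and $d\le p/4$, then for each $s\ge1$ there is an estimator $\delta^{(s)}$ with
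\[
R_0(\delta^{(s)},\theta)\le p-\kappa(p/s)g_s(\theta)\qquad\text{for all }\theta\in\Theta.
\]
\end{theorem}

\begin{proof}
\emph{The function $f$.} On $\mathbb C^p$ consider the probability density
\[
P_y(x)=\prod_{i=1}^p\frac{\exp(-|x_i|^2)|x_i|^{2y_i}}{\pi\,y_i!}.
\]
On functions of $v=|x_i|^2$, one quarter of the planar Laplacian is $\partial_vv\partial_v$. Differentiation therefore gives $\frac14\Delta_xP_y=\A P_y$, with $\A$ acting on $y$. Let $B_t$ be Brownian motion with generator $\frac14\Delta$ and initial density $P_y$. For now fix $s\ge8$, and set
\[
u_t(y)=\P\{H(|B_{t,1}|^2,\ldots,|B_{t,p}|^2)<16sp\}>0.
\]
Since $P_y$ is a Schwartz function and the heat semigroup commutes with $\Delta$, we have $\partial_tu_t=\A u_t$. Suppose $k>0$ is such that $t^ku_t(y)$ is integrable and tends to zero at infinity, for each $y$. Integration by parts then gives
\begin{equation}\label{f}
f=\int_0^\infty t^ku_t\,\dd t,\qquad -\A f=k\int_0^\infty t^{k-1}u_t\,\dd t>0.
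\end{equation}

\emph{A lower bound for $u_t$.} The variable $V=|B_{0,i}|^2$ is Gamma$(y_i+1,1)$, so $\E(V^{1/2}-y_i^{1/2})^2\le\E\{(V-y_i)^2/V\}=1$. Also $\E|B_{t,i}-B_{0,i}|^2=t$. For $t\le s$, the sum $\sumip(|B_{t,i}|-y_i^{1/2})^2$ thus has mean at most $4sp$, and is at most $8sp$ with probability at least $\frac12$. As $8^{1/2}+1<4$, the triangle inequality gives
\begin{equation}\label{low}
u_t(y)\ge\tfrac12\qquad\text{if }H(y)\le sp\text{ and }t\le s.
\end{equation}
In the same way, from $\E_\theta(Y_i^{1/2}-\theta_i^{1/2})^2\le1$ and $s\ge8$,
\begin{equation}\label{tube}
\P_\theta\{H(Y)\le sp\}\ge\tfrac12\qquad\text{if }H(\theta)\le sp/4.
\end{equation}

\emph{Upper bounds for $u_t$.} Given $B_0$, the $|B_{t,i}|$ are independent. The density of each is an integral of a planar normal density over a circle. The circle consists of four graphs of slope at most one, each contributing at most $\{2/(\pi t)\}^{1/2}$, so the density is below $4t^{-1/2}$. Given $h>0$ and $t\ge16h^2$, cut the $i$th half-axis into $Q=\lfloor t^{1/2}/(4h)\rfloor$ intervals of conditional probability $1/Q$. Each has length at least $h$. Hence, if $|B_{t,i}|$ is less than $h$ from $\mu_i^{1/2}$, the two lie in the same or in adjacent intervals.

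On the event defining $u_t$ there is a $\mu\in M$ for which this happens for all $i$ if $h=4(sp)^{1/2}$, and for more than half of the $i$ if $h=6s^{1/2}$. We sum over the boxes counted in (\ref{sauer}), applied on the square-root scale. The first choice, with $s=8$, gives $u_t\le(epQ/d)^d(3/Q)^p$, whence
\begin{equation}\label{up1}
u_t(y)\le\min\{1,C_p\,t^{-(p-d)/2}\}.
\end{equation}
The second gives $u_t\le(epQ/d)^d2^p(3/Q)^{p/2}\le(576e/Q)^{p/4}$, when $d\le p/4$ and $Q\ge3$. So in that case there is a universal $K\ge1$ with
\begin{equation}\label{up2}
u_t(y)\le(Ks/t)^{p/8}\qquad\text{for all }t>0\text{ and all }y.
\end{equation}

\emph{Part (i).} Take $s=8$ and $k=\frac14$. By (\ref{up1}), $f\le C_p$. By (\ref{f}) and (\ref{low}), $-\A f(y)\ge\frac12$ when $H(y)\le8p$. Apply Theorem \ref{th:super} and (\ref{tube}).

\emph{Part (ii).} Take $k=p/32\ge1$, and let $H(y)\le sp$. By (\ref{low}), $f(y)\ge\frac12s^{k+1}/(k+1)$. By (\ref{up2}), and since $3k-1\ge2k\ge k+1$,
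\[
\int_{2K^2s}^\infty t^ku_t(y)\,\dd t
\le\frac{s^{k+1}K^{4k}}{(3k-1)(2K^2)^{3k-1}}
\le\frac{s^{k+1}}{4(k+1)}\le\tfrac12f(y).
\]
Restricting the second integral in (\ref{f}) to $t\le2K^2s$ now gives $-\A f(y)\ge kf(y)/(4K^2s)$. By Theorem \ref{th:super} and (\ref{tube}), $\delta^f$ is minimax, and has risk at most $p-\kappa p/s$ wherever $H(\theta)\le sp/4$.

Given $s\ge1$, let $\delta^{(s)}$ be the average of these estimators at the scales $2^{j+2}s$, with weights $2^{-j}$ for $j\ge1$. The series converges by (\ref{rho}). The smallest $j\ge1$ with $H(\theta)\le2^jsp$ has $2^j\le2\{1+H(\theta)/(sp)\}$. By convexity of the loss, the gain at $\theta$ is at least $\kappa4^{-j-1}p/s$ for this $j$, which proves the claim.
\end{proof}

\section{The $L_c$ loss function}\label{sec:c}

\subsection{Transferring an improvement.}
The risk calculation behind Theorem \ref{th:super} does not extend directly to $c>0$. Instead we compare Bayes risks, and find that any improvement under $L_0$ survives up to a factor free of $p$.

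\begin{theorem}\label{th:transfer}
If some estimator has $R_0\le p-V(\theta)$ on $\Theta$, then some estimator has $R_c\le p+c-\kappa V(\theta)/(1+c)^2$ on $\Theta$.
\end{theorem}

\begin{proof}
Take a prior $\Pi$ with finite support, and let $G_c$ be $p+c$ minus the minimum Bayes risk under $L_c$. We first show that
\begin{equation}\label{gap}
G_0\le C(1+c)^2G_c.
\end{equation}
Put $\alpha_i=1/\E(\theta_i^{-1}\mid Y)$, $\alpha=\sumip\alpha_i$ and $\beta=1/\E(\gamma^{-1}\mid Y)$. The posterior expected loss has quadratic part $\sumip\delta_i^2/\alpha_i+c(\sumip\delta_i)^2/\beta$. It is minimised by $\sigma\alpha_i$, where $\sigma=(1+c)/(1+c\alpha/\beta)$; see Stoltenberg and Hjort (2019, Section 3.1). With $J=\sumip(Y_i-\sigma\alpha_i)^2/\alpha_i$ we get
\[
G_c\ge\E J,\qquad G_0=\E\sumip(Y_i-\alpha_i)^2/\alpha_i\le2\E J+2\E\{(\sigma-1)^2\alpha\}.
\]
Taking posterior means in $\alpha^2/\gamma\le\sumip\alpha_i^2/\theta_i$ shows that $\ell=\beta-\alpha\ge0$, and hence $\alpha\le\sigma\alpha\le\beta$. If $\sigma\alpha\le Z/2$, then $J\ge(Z-\sigma\alpha)^2/\alpha\ge(\sigma-1)^2\alpha$. Otherwise $\beta>Z/2$, and
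\[
(\sigma-1)^2\alpha=\frac{c^2\ell^2\alpha}{(\beta+c\alpha)^2}\le\frac{c\ell^2}{4\beta}
\le\frac c4\min\Bigl(\ell,\frac{2\ell^2}{Z}\Bigr)\le c\,\frac{\ell^2+p^2}{p+Z}.
\]
Thus $G_0\le4G_c+2c\,\E\{(\ell^2+p^2)/(p+Z)\}$.

By Jensen's inequality $\ell\le\E(\gamma\mid Y)-\alpha$, which is the minimum posterior expected $L_0$ loss. Hence $\ell\le\E(\Lambda\mid Y)$, where $\Lambda=\sumip(Y_iI\{Y_i\ge4\}-\theta_i)^2/\theta_i$. The terms of $\Lambda$ have uniformly bounded fourth moments: for $\theta_i\le1$ use $\E_\theta Y_i^8I\{Y_i\ge4\}\le C\theta_i^4$, and for $\theta_i>1$ use $\E_\theta(Y_i-\theta_i)^8\le C\theta_i^4$. So $\E_\theta\Lambda^4\le Cp^4$. Also $\E_\theta(p+Z)^{-2}\le\min(p^{-2},\gamma^{-2})$. The inequalities of Jensen and Cauchy--Schwarz, followed by (\ref{cz}), give
\[
\E\,\frac{\ell^2+p^2}{p+Z}\le\E\,\frac{\Lambda^2+p^2}{p+Z}
\le C\int\frac{p^2}{p+\gamma}\,\dd\Pi\le C(1+c)G_c.
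\]
This proves (\ref{gap}).

Let $\bar R(\theta)$ be the bound claimed in the theorem. Since $G_0\ge\int V\,\dd\Pi$, every finitely supported prior has minimum Bayes risk at most $\int\bar R\,\dd\Pi$. Fix $\theta^1,\ldots,\theta^n$ and $\eps>0$. The vectors lying coordinatewise above $(R_c(\delta,\theta^j)-\bar R(\theta^j))_{j\le n}$ for some $\delta$ form a convex set. It meets $(-\infty,\eps)^n$, for otherwise a separating hyperplane would give a prior violating the Bayes risk bound. So the sets $\{\delta\colon R_c(\delta,\theta)\le\bar R(\theta)+\eps\}$, indexed by $\theta$ and $\eps$, have the finite intersection property. They are compact under pointwise convergence, being closed by Fatou's lemma and bounded at each $y$. They therefore have a common member.
\end{proof}

\subsection{Three residual degrees of freedom.}
We can now say exactly when the gain need not fade along a log-linear model. For smoothing towards a common mean the condition is $p\ge4$, as in the normal case, although $Y$ is inadmissible already for $p=2$.

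\begin{theorem}\label{th:three}
Let $M$ be given by $\log\mu\in o+\mathcal V$, where $\mathcal V$ is a linear space of dimension $d$ containing the constant vectors, and let $c\ge0$. A minimax estimator with $\sup_{\theta\in M}R_c(\delta,\theta)<p+c$ exists if and only if $p-d\ge3$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorems \ref{th:reserve}(i) and \ref{th:transfer}. Conversely, let $\delta$ be minimax with risk at most $p+c-\eps$ on $M$. Fix $\mu\in M\cap\Theta$, and consider $\theta_i=n\mu_i\exp\{h_i/(n\mu_i)^{1/2}\}$ for $h\in\mathbb R^p$. This point is in $M$ when $h$ is in $\mathcal V'=\{(\mu_i^{1/2}v_i)_{i\le p}\colon v\in\mathcal V\}$. Let $N_n$ and $U_n$ have components $(Y_i-n\mu_i)/(n\mu_i)^{1/2}$ and $(\delta_i-n\mu_i)/(n\mu_i)^{1/2}$. The log-likelihood ratio against $h=0$ is $h^{\rm t}N_n-|h|^2/2+o(1)$, and $(N_n,U_n)$ is tight under $h=0$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), a subsequence converges in law under every $h$ to a pair $(N,U)$, where $N\sim{\rm N}(h,I)$ and the law of $U$ given $N$ is free of $h$. With $w\in\mathcal V'$ the unit vector proportional to $(\mu_i^{1/2})_{i\le p}$, Fatou's lemma gives
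\[
\E_h\bigl[|U-h|^2+c\{w^{\rm t}(U-h)\}^2\bigr]\le p+c-\eps I\{h\in\mathcal V'\}.
\]
Split $h=h'+h''$, and likewise $N$ and $U$, along $\mathcal V'$ and its orthogonal complement. Give $h'$ the ${\rm N}(0,kI)$ distribution. The part of the loss belonging to $\mathcal V'$ then has mean at least $(d+c)k/(k+1)$. So $\E(U''\mid N'')$, which does not depend on $h''$, estimates $h''$ with quadratic risk at most
\[
p-d+(d+c)/(k+1)-\eps I\{h''=0\}.
\]
These estimators are bounded in $L^2$ under $h''=0$, so convex combinations of them, with $k\to\infty$, converge almost everywhere. The limit has risk at most $p-d-\eps I\{h''=0\}$. This is absurd if $p=d$. It is also impossible if $p-d$ is 1 or 2, since $N''$ is then admissible (Stein, 1956).
\end{proof}

\section{Fitting the submodel}\label{sec:fit}

In this section $M$ is a submodel of dimension $d$, and
\[
\lambda=\log(ep/d),\qquad r=d\lambda^2,\qquad\tau=(pr)^{1/2},\qquad m=\lceil p/\tau\rceil.
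\]
We assume $r\le p/32$. Then $p\ge32$, $d\le p/32$ and $\lambda\ge2$. Since $r$ increases with $d$ in this range, $r\ge\log^2(ep)$.

\subsection{Noise terms.}
Let $X_i=(Y_i+1)I\{Y_i\ge1\}$ and $\zeta_i=(X_i-\theta_i)/(Y_i+1)^{1/2}$. Direct calculation gives
\begin{equation}\label{moments}
\E_\theta\,\frac{X_i-\theta_i}{Y_i+1}=0,\qquad\E_\theta\,\zeta_i^2=1+(\theta_i-1)e^{-\theta_i}.
\end{equation}
The first equation makes $X$ the right response for least squares in the norm of (\ref{shift}). Writing $n(Y)=p+\#\{i\colon Y_i=1\}-\#\{i\colon Y_i=0\}$, the variables
\[
\xi_0=\|Y+1-\theta\|^2+\gamma_0-p,\qquad\xi_1=\|X-\theta\|^2-n(Y)
\]
are each sums of $p$ independent centred terms.

All these terms are controlled by $\omega_i=2+|Y_i^{1/2}-\theta_i^{1/2}|$. Chernoff's bound and the inequality $y\log(y/\theta)-y+\theta\ge(y^{1/2}-\theta^{1/2})^2$ give
\begin{equation}\label{omega}
\P_\theta(\omega_i\ge2+x)\le2\exp(-x^2),\qquad\E_\theta\exp(\omega_i^2/4)\le C.
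\end{equation}
With $h=|(Y_i+1)^{1/2}-\theta_i^{1/2}|\le\omega_i-1$ we have $|Y_i+1-\theta_i|/(Y_i+1)^{1/2}\le h(2+h)\le\omega_i^2-1$. Hence $|\zeta_i|\le\omega_i^2$, the terms of $\xi_0$ and $\xi_1$ are bounded by $C\omega_i^4$, and $\E_\theta\xi_j^4\le Cp^2$.

For $s\ge1$ let $\mathcal B_s$ be the event that $\|X-\mu\|^2\le3sp$ or $\|Y+1-\mu\|^2\le3sp$ for some $\mu\in M$. Then
\begin{equation}\label{decay}
\P_\theta(\mathcal B_s)\le Cg_s(\theta)^2.
\end{equation}
To see this, note that $\sumip(x_i^{1/2}-\mu_i^{1/2})^2\le\|x-\mu\|^2+p$ both for $x=X$ and for $x=Y+1$. So $H(\theta)\le2\sumip\omega_i^2+8sp$ on $\mathcal B_s$. If $H(\theta)\ge16sp$, this has probability at most $C\{p/H(\theta)\}^4$ by Markov's inequality, and otherwise (\ref{decay}) is trivial.

The remaining noise is handled by an offset inequality, in the spirit of Liang, Rakhlin and Sridharan (2015). It is proved in the Appendix.

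\begin{lemma}\label{lem:max}
For $\eps>0$, let $W_\eps$ be the supremum of $2\langle u,X-\theta\rangle-\eps\|u\|^2$ over all $u=b(\mu-\theta)$ with $\mu\in M$ and $b\in\{0,1/m,\ldots,1\}$. Then $\E_\theta W_\eps^2\le C(r/\eps)^2$ for every $\theta\in\Theta$.
\end{lemma}

\subsection{A fit and a test.}
Let $\hatt\mu(Y)$ minimise $\|X-\mu\|^2$ over $M$, and put $T(Y)=\|X-\hatt\mu\|^2-n(Y)$. Let $\mathcal D$ be the event that $T(y)>\tau$ for some count vector $y$ with $\sumip|y_i-Y_i|\le2$.

\begin{lemma}\label{lem:fit}
{\rm(i)} For all $\theta$, we have $\P_\theta(T\le\tau)\le Cg_1(\theta)^2$ and $\E_\theta[\|\hatt\mu-\theta\|^2I\{T\le\tau\}]\le C\tau g_1(\theta)$.

{\rm(ii)} For $\theta\in M$, we have $\E_\theta\|\hatt\mu-\theta\|^2\le Cr$ and $\P_\theta(\mathcal D)\le Cp^{-2}$.
\end{lemma}

\begin{proof}
With $u=\hatt\mu-\theta$ we have $T=\|u\|^2-2\langle u,X-\theta\rangle+\xi_1$, so that
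\[
\|\hatt\mu-\theta\|^2\le2(T-\xi_1+W_{1/2}).
\]
The event $T\le\tau$ is contained in $\mathcal B_1$, and $\tau+|\xi_1|+W_{1/2}$ has $L^2$ norm at most $C\tau$. Part (i) follows from (\ref{decay}) and the Cauchy--Schwarz inequality.

For $\theta\in M$ we have $T\le\xi_1$, which gives the first half of (ii). Using $\theta$ as a candidate fit at a count vector $y$ within two steps of $Y$, we likewise get $T(y)\le\xi_1+2(\max_i\omega_i+2)^4+4$. The last two terms together exceed $\tau/2$ with probability at most $Cp\tau^{-6}$, by (\ref{omega}) and Markov's inequality. The Fuk--Nagaev inequality for independent centred variables with bounded sixth moments (Nagaev, 1979, Corollary 1.8) states that $\P_\theta(\xi_1>x)\le Cpx^{-6}+\exp(-\kappa x^2/p)$. Take $x=\tau/2$ and use $\tau^2\ge p\log^2(ep)$.
\end{proof}

\subsection{An empirical Bayes estimator.}
The shift of the rule (\ref{linear}) is $a^{b,\mu}=(1-b)(Y+1)+b\mu$. Define
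\[
A_\mu=\|Y+1-\mu\|^2,\qquad B_\mu=p-\sumip\mu_iI\{Y_i=0\},\qquad S(b,\mu)=b^2A_\mu-2bB_\mu.
\]
Expanding the square, and using $Y_i+1=X_i+I\{Y_i=0\}$,
\begin{equation}\label{sure}
\|a^{b,\mu}-\theta\|^2-\|Y+1-\theta\|^2=S(b,\mu)+2\langle b(\mu-\theta),X-\theta\rangle-2b\xi_0.
\end{equation}
In particular $\E_\theta S(b,\mu)=R_0(\delta^{b,\mu},\theta)-p$.

Let $(b^*,\tilde\mu)$ minimise $S$ over $[0,1]\times M$, with $b^*=0$ if the minimum is zero. A negative infimum is attained, because $S\ge b^2A_\mu-2bp$ keeps $b$ away from zero and $\mu$ bounded along a minimising sequence. Round down to $\tilde b=\lfloor mb^*\rfloor/m$, and let $\tilde\delta$ be the zero-preserving estimator with shift $\tilde a=a^{\tilde b,\tilde\mu}$.

\begin{lemma}\label{lem:eb}
For all $\theta$ we have $\|\tilde a-\theta\|^2\le4p+2|\xi_0|$, and
\[
R_0(\tilde\delta,\theta)\le\inf_{b,\mu}R_0(\delta^{b,\mu},\theta)+C\tau,\qquad
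R_0(\tilde\delta,\theta)\le p+C\tau g_1(\theta)+Crg_m(\theta).
\]
\end{lemma}

\begin{proof}
Write $A$ and $B$ for the values at $\tilde\mu$, and put $D=\tilde b^2A$ and $\tilde S=S(\tilde b,\tilde\mu)$. If $b^*>0$, minimality gives $b^*A\le B\le p$. Hence in all cases
\[
\tilde bA\le p,\qquad D\le p,\qquad\tilde S\le-D,\qquad\tilde S\le\min S+2p/m\le\min S+2\tau.
\]
Since $\|Y+1-\theta\|^2\le p+|\xi_0|$, the first claim follows, and so does $\|\tilde b(\tilde\mu-\theta)\|^2\le2D+2\tilde b^2(p+|\xi_0|)$. Let $\Gamma$ be the left side of (\ref{sure}) at $(\tilde b,\tilde\mu)$, so that $R_0(\tilde\delta,\theta)=p+\E_\theta\Gamma$ by (\ref{shift}). For $0<\eps\le1$,
\begin{equation}\label{Gamma}
\Gamma\le\tilde S+2\eps(D+\tilde b^2p)+W_\eps+4\tilde b|\xi_0|.
\end{equation}
With $\eps=\tau/p$ this gives $\Gamma\le\tilde S+4\tau+W_{\tau/p}+4|\xi_0|$, where the last three terms have $L^2$ norm at most $C\tau$. The oracle bound follows on taking means.

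For the last bound there are three cases. If $\tilde b=0$, then $\Gamma=0$. If $\tilde b>0$ and $A<p$, then $\mathcal B_1$ occurs. The inequality just used, with $\tilde S\le0$ and (\ref{decay}), shows that this case contributes at most $C\tau g_1(\theta)$ to $\E_\theta\Gamma$. If $\tilde b>0$ and $A\ge p$, then $\tilde b^2p\le D$, and $A\le mp$, so that $\mathcal B_m$ occurs. Take $\eps=\frac18$ in (\ref{Gamma}), and use $4\tilde b|\xi_0|\le\frac12\tilde b^2p+8\xi_0^2/p$, to get $\Gamma\le W_{1/8}+8\xi_0^2/p$. This has $L^2$ norm at most $Cr$, so the third case contributes at most $Crg_m(\theta)$.
\end{proof}

\section{Smoothing towards the submodel}\label{sec:main}

\subsection{The main result.}
It remains to assemble the bold estimator and mix it with the cautious one.

\begin{theorem}\label{th:main}
Let $p\ge2$ and $c\ge0$, and let $M$ be any submodel of dimension $d$. There is an estimator $\hatt\theta$ satisfying {\rm(\ref{main1})} and {\rm(\ref{main2})}. For $c=0$ it also satisfies {\rm(\ref{main3})}.
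\end{theorem}

\begin{proof}
Let $r=d\log^2(ep/d)$, and let $K\ge6$ be a constant depending only on $c$, to be chosen below. If $r>p/K^2$, the estimator $\delta^c$ of (\ref{cz}) has all the properties, for large enough $C_c$ and $C$. So assume $r\le p/K^2$. Then Section \ref{sec:fit} and Theorem \ref{th:reserve}(ii) apply, and $\eta=K\tau/p\le1$. We shall take
\[
\hatt\theta=(1-\eta)\delta^*+\eta\bar\delta,
\]
with $\bar\delta$ minimax and $\delta^*$ a zero-preserving estimator such that
\begin{equation}\label{bold}
\E_\theta|\delta^*-\delta^\theta|_c^2\le C_cr\qquad\text{for }\theta\in M.
\end{equation}
By (\ref{pyth}), $R_c(\hatt\theta,\theta)-F_c(\theta)$ is then at most $2C_cr+2\eta^2(p+c)$ on $M$. Since $\eta^2p=K^2r$, this is (\ref{main2}).

\emph{The case $c=0$.} Let $\delta^*$ have shift $\hatt\mu$ when $T\le\tau$ and $\tilde a$ when $T>\tau$. For $\theta\in M$, the left side of (\ref{bold}) is at most
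\[
\E_\theta\|\hatt\mu-\theta\|^2+\E_\theta\{(4p+2|\xi_0|)I_{\mathcal D}\}\le Cr,
\]
by (\ref{shift}) and Lemmas \ref{lem:fit}(ii) and \ref{lem:eb}. For general $\theta$, Lemmas \ref{lem:fit}(i) and \ref{lem:eb} give
\begin{equation}\label{excess}
R_0(\delta^*,\theta)\le R_0(\tilde\delta,\theta)+C\tau g_1(\theta)\le p+C\{\tau g_1(\theta)+rg_m(\theta)\}.
\end{equation}
Let $\bar\delta=\frac12(\delta^{(1)}+\delta^{(m)})$, from Theorem \ref{th:reserve}(ii). Since $\tau/m\ge r/2$,
\[
\eta\{p-R_0(\bar\delta,\theta)\}\ge\tfrac14\kappa K\{\tau g_1(\theta)+rg_m(\theta)\}.
\]
For $K$ large this strictly exceeds the excess in (\ref{excess}), and convexity of the loss gives (\ref{main1}). Convexity also gives $R_0(\hatt\theta,\theta)\le R_0(\delta^*,\theta)+K\tau$. Now (\ref{main3}) follows from the first inequality in (\ref{excess}) and Lemma \ref{lem:eb}.

\emph{The case $c>0$.} Let $\check\delta$ be the zero-preserving estimator with shift $\hatt\mu$, and put
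\[
\check\gamma=\sumip\check\delta_i,\qquad
\mathcal E=\sumip I\{Y_i\ge1\}\frac{(\check\delta_i-\theta_i)^2}{\theta_i},\qquad
\check\phi=\frac{Z}{Z+c\check\gamma},\qquad\phi=\frac{\gamma}{\gamma+c\gamma_+},
\]
with $\check\phi=1$ if $Z=0$. Then $|\check\gamma-\gamma_+|\le(\gamma\mathcal E)^{1/2}$, both $\phi$ and $\check\phi$ lie in $[0,1]$, and
\[
\check\phi-\phi=\frac{(1-\check\phi)(Z-\gamma)-c\check\phi(\check\gamma-\gamma_+)}{\gamma+c\gamma_+}.
\]
Hence $\gamma^{1/2}|\check\phi-\phi|\le c\,\mathcal E^{1/2}+\chi^{1/2}$, where $\chi=\min\{(Z-\gamma)^2/\gamma,\gamma\}$ has $\E_\theta\chi^2\le4$. As $\delta_i^\theta=(1+c)\phi\theta_iI\{Y_i\ge1\}$, it follows that
\begin{equation}\label{rescale}
|(1+c)\check\phi\check\delta-\delta^\theta|_c^2\le C_c(\mathcal E+\chi).
\end{equation}

Let $\mathcal Y$ be the set of $y$ such that $T(y)\le\tau$ and $T(y-e_i)\le\tau$ for all $i$ with $y_i\ge1$. Define $\delta^*$ as $(1+c)\check\phi\check\delta$ on $\mathcal Y$ and as $Y$ elsewhere. By (\ref{id}),
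\[
\E_\theta[\mathcal E\,I\{Y\in\mathcal Y\}]\le\E_\theta[\|\hatt\mu-\theta\|^2I\{T\le\tau\}].
\]
By (\ref{rescale}) and Lemma \ref{lem:fit}, the set $\mathcal Y$ therefore contributes at most $C_c\tau g_1(\theta)$ to $\E_\theta|\delta^*-\delta^\theta|_c^2$, and at most $C_cr$ when $\theta\in M$. Its complement contributes at most $\E_\theta|Y-\delta^\theta|_c^2=p+c-F_c(\theta)$. So
\[
R_c(\delta^*,\theta)\le p+c+C_c\tau g_1(\theta)\qquad\text{for all }\theta.
\]
For $\theta\in M$ we bound the contribution of the complement differently. We have $|Y-\delta^\theta|_c^2\le(1+c)L_0(\theta,Y)$, and $\mathcal D$ occurs whenever $Y$ or some $Y+e_j$ is outside $\mathcal Y$. By (\ref{id}) and Lemma \ref{lem:fit}(ii),
\[
\E_\theta[L_0(\theta,Y)I\{Y\notin\mathcal Y\}]
\le\E_\theta\{(\gamma_0+\|Y+1-\theta\|^2)I_{\mathcal D}\}
=\E_\theta\{(p+\xi_0)I_{\mathcal D}\}\le C.
\]
This proves (\ref{bold}). Finally, Theorems \ref{th:reserve}(ii) and \ref{th:transfer} supply a $\bar\delta$ with $R_c(\bar\delta,\theta)\le p+c-\kappa_cpg_1(\theta)$. Taking $K>C_c/\kappa_c$, with $C_c$ the constant in the excess of $\delta^*$, gives (\ref{main1}) by convexity.
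\end{proof}

\begin{example}
Let $M$ consist of the constant vectors, and suppose all $\theta_i$ equal $\nu$. By the law of large numbers and Theorem \ref{th:main}, as $p\to\infty$,
\[
\frac{R_c(\hatt\theta,\theta)}{p}\to\frac{(1+c)\nu e^{-\nu}}{1+c(1-e^{-\nu})}\le\frac{\nu}{e^\nu-1}.
\]
No sequence of minimax estimators has a smaller limit, even if built with knowledge of $\nu$. For $c=0$ and $\nu=1,3,5$ the limits are $0.37$, $0.15$ and $0.03$. The Clevenson--Zidek estimator has limits $\nu/(1+\nu)$, that is $0.50$, $0.75$ and $0.83$.
\end{example}

\subsection{The remainder cannot be improved.}
The squared logarithm in (\ref{main2}) reflects the difficulty of telling a cell that is empty by chance from one whose mean is nearly zero.

\begin{theorem}\label{th:sharp}
For $1\le d\le p/2$ there is a submodel $M$ of dimension $d$ such that every estimator with bounded risk has
\[
\sup_{\theta\in M}\{R_0(\delta,\theta)-F_0(\theta)\}\ge\tfrac14d\log^2\lfloor p/d\rfloor\ge\kappa\,d\log^2(ep/d).
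\]
\end{theorem}

\begin{proof}
Let $n=\lfloor p/d\rfloor$ and $\nu=\log n$. Let $M$ consist of the vectors in $[0,\nu]^p$ with at most $d$ coordinates below $\nu$. If $d+1$ thresholds in distinct coordinates can all be exceeded, they are below $\nu$, and then every $\mu\in M$ exceeds one of them. So $M$ has dimension $d$.

By (\ref{shift}) and Fatou's lemma, the supremum in the theorem is at least $\E_\theta\|a-\theta\|^2$ also at points of $M$ with zero coordinates. Form $d$ disjoint blocks of $n$ cells. In each, independently, give one uniformly chosen cell mean zero, and give all other cells mean $\nu$. If a block has $k$ empty cells, the chosen cell is a posteriori uniform among them. These cells have weight one in $\|\cdot\|^2$, and their posterior variances add up to $\nu^2(1-1/k)$. Since $\P(k\ge2)=1-(1-1/n)^{n-1}\ge\frac12$, each block contributes at least $\nu^2/4$ to the Bayes risk.
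\end{proof}

\section{Concluding remarks}\label{sec:remarks}

{\it A. Admissibility.} The estimator in Theorem \ref{th:main} can be taken admissible. The estimators whose risk nowhere exceeds that of $\hatt\theta$ form a compact convex set, as in the proof of Theorem \ref{th:transfer}. The risk at any one fixed $\theta$ is lower semicontinuous and strictly convex on this set. Its unique minimiser is admissible and inherits all the bounds.

{\it B. Constants and computation.} The constants produced by our proofs are large, and unless $p/d$ is large the proof of Theorem \ref{th:main} simply returns $\delta^c$. For $c=0$ the estimator is specified by integrals and minimisations, while for $c>0$ the component $\bar\delta$ comes from an existence argument. The theorem identifies what can be attained, and a version for routine use needs further work. Theorem \ref{th:super}, which involves no unspecified constants, is a natural starting point.

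{\it C. Open points.} Theorem \ref{th:sharp} concerns the worst submodel of a given dimension, and the logarithms may be unnecessary for a single log-linear model. We do not claim that the remainder in (\ref{main3}) is optimal. Nor do we treat the unweighted squared error loss of Hudson (1985), for which the argument behind Theorem \ref{th:floor} does not apply.

\appendix
\section{Appendix}

We prove Lemma \ref{lem:max}. Put $q_i=\{(\theta_i+1)/(Y_i+1)\}^{1/2}$. Then $1/\omega_i\le q_i\le\omega_i$, and $\E_\theta q_i\zeta_i=0$ by (\ref{moments}). We have
\[
0\le\eps W_\eps=\sup_v\sumip w_i(v_i),\qquad w_i(v)=2vq_i\zeta_i-v^2q_i^2\le\zeta_i^2\le\omega_i^4,
\]
where $v_i=\eps b(\mu_i-\theta_i)/(\theta_i+1)^{1/2}$. The vectors $v$ thus range over a union of $m+1$ sets of pseudo-dimension at most $d$. We show that the supremum has $L^2$ norm at most $Cd\lambda^2$.

\emph{Reduction to a finite set.} Let $I_i=I\{\omega_i^2\le8\lambda\}$. By (\ref{omega}),
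\begin{equation}\label{bad}
\E_\theta\{\omega_i^8(1-I_i)\}\le e^{-\lambda}\,\E_\theta\{\omega_i^8\exp(\omega_i^2/8)\}\le Cd/p.
\end{equation}
The cells with $I_i=0$ contribute at most $\sumip\omega_i^4(1-I_i)$, which therefore has $L^2$ norm at most $Cd$.

When $I_i=1$, the concave function $w_i$ has its maximum in the range $|v|\le(8\lambda)^{3/2}$, and has Lipschitz constant at most $4(8\lambda)^{5/2}$ there. So the line can be cut into $Q\le C(p/d)\lambda^4$ fixed intervals, each with a representative point in that range, such that moving $v$ to its representative lowers $w_i(v)I_i$ by at most $d/p$. By (\ref{sauer}), at a total cost of $d$ the supremum of $\sumip w_i(v_i)I_i$ may be replaced by a maximum over a fixed set of at most $(m+1)(epQ/d)^d\le\exp(Cd\lambda)$ vectors.

\emph{An exponential moment.} We claim that for a small universal $\kappa_0\le1/128$, and $t=\kappa_0/\lambda$,
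\begin{equation}\label{mgf}
\E_\theta\exp\{tw_i(v)I_i\}\le1+Cd/p\qquad\text{for all real }v.
\end{equation}
Drop the index $i$. We have $twI\le8\kappa_0\omega^2$ and $w^2\le8(v^2+v^4)\omega^6$. By (\ref{bad}), $|\E_\theta q\zeta I|=|\E_\theta q\zeta(1-I)|\le Cd/p$. Since $\P_\theta(\omega\le4)\ge\frac12$ and $8\lambda\ge16$, we also have $\E_\theta q^2I\ge\frac1{32}$. The inequality $e^x\le1+x+x^2e^{\max(x,0)}$ and (\ref{omega}) now give
\[
\E_\theta\exp(twI)\le1+C_1t|v|d/p-tv^2\bigl(\tfrac1{32}-C_1t-C_1tv^2\bigr),
\]
with a universal $C_1\ge1$. Let $\kappa_1=1/(64C_1)$ and require $\kappa_0\le\kappa_1$. Then (\ref{mgf}) holds whenever $tv^2\le\kappa_1$.

If $tv^2>\kappa_1$, use $w\le2\zeta^2-v^2q^2/2$ to get
\begin{align*}
\E_\theta\exp(twI)
&\le\P_\theta(I=0)+\E_\theta\exp\{16\kappa_0\omega^2-\kappa_1/(2\omega^2)\}\\
&\le Cd/p+\E_\theta\{\exp(16\kappa_0\omega^2)-1\}+\E_\theta\exp\{-\kappa_1/(2\omega^2)\}\\
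&\le Cd/p+C\kappa_0+\tfrac12\{1+\exp(-\kappa_1/32)\}.
\end{align*}
The last two terms add up to at most one for small $\kappa_0$, which proves (\ref{mgf}).

By independence and a union bound, the finite maximum exceeds $x>0$ with probability at most $\exp(Cd\lambda-\kappa_0x/\lambda)$. Its positive part therefore has $L^2$ norm at most $Cd\lambda^2$, as required. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Albert, J.H. (1981). Simultaneous estimation of Poisson means. {\it J. Multivariate Anal.} {\bf11}, 400--417.

Brick, X., Han, Y., Mart\'inez Le\'on, U. and Shen, Y. (2026). Poisson empirical Bayes via Stein's unbiased risk estimation. arXiv:2612.48985.

Chang, Y.-T. and Shinozaki, N. (2019). New types of shrinkage estimators of Poisson means under the normalized squared error loss. {\it Comm. Statist. Theory Methods} {\bf48}, 1108--1122.

Clevenson, M.L. and Zidek, J.V. (1975). Simultaneous estimation of the means of independent Poisson laws. {\it J. Amer. Statist. Assoc.} {\bf70}, 698--705.

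Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. {\it J. Amer. Statist. Assoc.} {\bf68}, 117--130.

George, E.I. (1986). Minimax multiple shrinkage estimation. {\it Ann. Statist.} {\bf14}, 188--205.

Ghosh, M., Hwang, J.T. and Tsui, K.-W. (1983). Construction of improved estimators in multiparameter estimation for discrete exponential families. {\it Ann. Statist.} {\bf11}, 351--367.

Hara, H. and Takemura, A. (2007). Improving on the maximum likelihood estimators of the means in Poisson decomposable graphical models. {\it J. Multivariate Anal.} {\bf98}, 410--434.

Hudson, H.M. (1985). Adaptive estimators for simultaneous estimation of Poisson means. {\it Ann. Statist.} {\bf13}, 246--261.

Jana, S., Polyanskiy, Y., Teh, A. and Wu, Y. (2023). Empirical Bayes via ERM and Rademacher complexities: the Poisson model. {\it Proc. 36th Conference on Learning Theory}.

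Johnstone, I.M. (1984). Admissibility, difference equations and recurrence in estimating a Poisson mean. {\it Ann. Statist.} {\bf12}, 1173--1198.

Johnstone, I.M. (1986). Admissible estimation, Dirichlet principles and recurrence of birth-death chains on $\mathbb Z_+^p$. {\it Probab. Theory Related Fields} {\bf71}, 231--269.

Johnstone, I.M. and MacGibbon, K.B. (1992). Minimax estimation of a constrained Poisson vector. {\it Ann. Statist.} {\bf20}, 807--831.

Li, X. and Komaki, F. (2022). Improved nearly minimax prediction for independent Poisson processes under Kullback--Leibler loss. arXiv:2209.14618.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. {\it Proc. 28th Conference on Learning Theory}.

Nagaev, S.V. (1979). Large deviations of sums of independent random variables. {\it Ann. Probab.} {\bf7}, 745--789.

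Olkin, I. and Sobel, M. (1979). Admissible and minimax estimation for the multinomial distribution and for $k$ independent binomial distributions. {\it Ann. Statist.} {\bf7}, 284--290.

Pollard, D. (1990). {\it Empirical Processes: Theory and Applications}. Institute of Mathematical Statistics.

Sauer, N. (1972). On the density of families of sets. {\it J. Combin. Theory Ser. A} {\bf13}, 145--147.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. {\it Proc. Third Berkeley Symp.} {\bf1}, 197--206.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.} {\bf9}, 1135--1151.

Stoltenberg, E.Aa. and Hjort, N.L. (2019). Multivariate estimation of Poisson parameters. arXiv:1904.09318.

van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

Xie, X., Kou, S.C. and Brown, L.D. (2016). Optimal shrinkage estimation of mean parameters in family of distributions with quadratic variance. {\it Ann. Statist.} {\bf44}, 564--597.

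\endgroup
\end{document}
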